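\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\W}{\mathbb W}
\newcommand{\CC}{\mathscr C}
\newcommand{\LL}{\mathscr L}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\rd}{\mathrm d}
\newcommand{\vv}{\varepsilon}
\newcommand{\dd}{\delta}
\newcommand{\kk}{\kappa}
\newcommand{\si}{\sigma}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\renewcommand{\bar}{\overline}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{\bf Least squares for path-dependent McKean--Vlasov SDEs:
a short proof of consistency and asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

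\begin{document}
\maketitle

\begin{abstract}
Ren and Wu obtained the consistency and the asymptotic distribution of a
least squares estimator, built on a tamed Euler--Maruyama scheme, for
path-dependent McKean--Vlasov stochastic differential equations (SDEs) with
small noise and monotone drift. We give a short, self-contained proof of both
theorems. There are three simplifications: (i) the scheme is compared directly
with the noise-free equation, using second moments only; (ii) after one
truncation, the convergence of the coefficients follows from continuity;
(iii) the limit of the estimator is found by completing a square, without the
Hessian of the contrast function. As a by-product, the initial path need not
be Lipschitz, and the drift need not be twice differentiable in the parameter.
\end{abstract}

\section{Introduction and main results}

Let us first fix the notation. Euclidean spaces carry the inner product
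$\la\cdot,\cdot\ra$ and the norm $|\cdot|$. A matrix $A$ has transpose $A^*$
and Hilbert--Schmidt norm $\|A\|$. Given $r_0>0$, let
$\CC:=C([-r_0,0];\R^d)$, with the uniform norm $\|\cdot\|_\infty$. The segment
of a path $X$ at time $t$ is $X_t:=X(t+\cdot)\in\CC$, and the law of a random
variable $\zeta$ is $\LL_\zeta$. Let $\mathcal P_2(\CC)$ be the set of
probability measures on $\CC$ with finite second moment, and let $\W_2$ be the
quadratic Wasserstein distance. We treat a segment and a measure as one point
$z=(\zeta,\mu)$ of $\ZZ:=\CC\times\mathcal P_2(\CC)$, with the metric
\[
\rho(z,z'):=\|\zeta-\zeta'\|_\infty+\W_2(\mu,\mu'),\qquad z'=(\zeta',\mu').
\]
The parameter set $\Theta\subset\R^p$ is bounded, open and convex, and
$\theta_0\in\Theta$ is the true parameter.

For the general theory of path-dependent SDEs and of McKean--Vlasov SDEs, see
\cite{M84} and \cite{Sz}, respectively. Drift estimation under small noise is
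a classical subject; see, e.g., \cite{Ku,LSS,SU}. For equations depending on
both the path and its law, Ren and Wu studied the least squares estimator
(LSE) under a global Lipschitz condition in \cite{RW2} and under a monotone
condition in \cite{RW}. Later work on small noise models with memory includes
Nemoto and Shimizu \cite{NS} on delay equations and Gloter and Yoshida
\cite{GY} on Volterra equations. These two papers use samples of the exact
solution and assume globally Lipschitz coefficients that do not depend on the
law, so they do not cover the results of \cite{RW}.

Our purpose is to give a simpler proof of the two theorems of \cite{RW}. The
model is
\begin{equation}\label{sde}
\rd X^\vv(t)=b(X^\vv_t,\LL_{X^\vv_t},\theta)\,\rd t
+\vv\,\si(X^\vv_t,\LL_{X^\vv_t})\,\rd B(t),\qquad X^\vv_0=\xi\in\CC,
\end{equation}
where $\vv\in(0,1)$, $b:\ZZ\times\bar\Theta\to\R^d$,
$\si:\ZZ\to\R^d\otimes\R^m$, and $B$ is an $m$-dimensional Brownian motion on
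a filtered probability space satisfying the usual conditions. We assume that
there are $L,q>0$ such that, for all $z,z'\in\ZZ$ and $\theta\in\bar\Theta$:
\begin{enumerate}
\item[{\bf(A1)}] $\la\zeta(0)-\zeta'(0),b(z,\theta)-b(z',\theta)\ra
\le L\rho(z,z')^2$;
\item[{\bf(A2)}] $\|\si(z)-\si(z')\|\le L\rho(z,z')$;
\item[{\bf(B1)}] $|b(z,\theta)-b(z',\theta)|\le
L\{(1+\|\zeta\|_\infty^q+\|\zeta'\|_\infty^q)\|\zeta-\zeta'\|_\infty
+\W_2(\mu,\mu')\}$;
\item[{\bf(B2)}] $b(z,\cdot)$ is differentiable on $\bar\Theta$, and the
inequality in (B1) also holds for $\nabla_\theta b$;
\item[{\bf(B3$'$)}] the inverse $\hat\si(z):=(\si\si^*)^{-1}(z)$ exists.
\end{enumerate}
The first four conditions are those of \cite{RW}, with the constants merged.
There (A1) and (B1) are stated on $\Theta$; they extend to $\bar\Theta$ by
continuity.

Fix $T>0$ and $\alpha\in(0,1/2]$. Consider step sizes $\dd=T/n$ for which
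$r_0/\dd$ is an integer, and put
\[
b^{(\dd)}:=\frac{b}{1+\dd^\alpha|b|},\qquad
\Delta B_k:=B((k+1)\dd)-B(k\dd).
\]
The tamed Euler--Maruyama scheme is given at the grid points by $Y^\vv=\xi$ on
$[-r_0,0]$ and
\begin{equation}\label{scheme}
Y^\vv((k+1)\dd)=Y^\vv(k\dd)+\dd\,b^{(\dd)}(Z_k,\theta_0)
+\vv\,\si(Z_k)\Delta B_k,\qquad
Z_k:=(\bar Y^\vv_{k\dd},\LL_{\bar Y^\vv_{k\dd}}).
\end{equation}
Here $\bar Y^\vv_{k\dd}\in\CC$ is the piecewise linear function taking the
value $Y^\vv((k-i)\dd)$ at $-i\dd$ for $0\le i\le r_0/\dd$. Since
$|b^{(\dd)}|\le\dd^{-\alpha}$ and $\si$ is Lipschitz, every $Y^\vv(k\dd)$ is
square integrable, by induction on $k$. The contrast function of \cite{RW} is
\begin{gather*}
\Psi_{n,\vv}(\theta):=\vv^{-2}\dd^{-1}\sum_{k=0}^{n-1}
P_k^*(\theta)\hat\si(Z_k)P_k(\theta),\\
P_k(\theta):=Y^\vv((k+1)\dd)-Y^\vv(k\dd)-\dd\,b^{(\dd)}(Z_k,\theta).
\end{gather*}
As in that paper, the data are generated by \eqref{scheme}, and the $Z_k$ do
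not vary with $\theta$. An LSE is any random variable $\hat\theta_{n,\vv}$
that minimizes
\[
\Phi_{n,\vv}(\theta):=\vv^2\big(\Psi_{n,\vv}(\theta)-\Psi_{n,\vv}(\theta_0)\big)
\]
over $\bar\Theta$. By continuity, this includes the minimizers over $\Theta$
considered in \cite{RW}.

The noise-free equation is
\begin{equation}\label{ode}
\rd X^0(t)=b(z_t,\theta_0)\,\rd t,\qquad X^0_0=\xi,\qquad
z_t:=(X^0_t,\LL_{X^0_t}),
\end{equation}
where $\LL_{X^0_t}$ is the Dirac measure at $X^0_t$. It has a unique global
solution: its right-hand side is Lipschitz on bounded subsets of $\CC$ by
(B1), and (A1) bounds $\frac{\rd}{\rd t}|X^0(t)|^2$ by a multiple of
$1+\|X^0_t\|_\infty^2$. Set
\[
\Xi(\theta):=\int_0^T\big(b(z_t,\theta)-b(z_t,\theta_0)\big)^*\hat\si(z_t)
\big(b(z_t,\theta)-b(z_t,\theta_0)\big)\,\rd t .
\]
The first theorem gives consistency.

\begin{thm}\label{th1}
Assume {\rm(A1), (A2), (B1), (B2), (B3$'$)}, and that $\Xi(\theta)>0$ for
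$\theta\in\bar\Theta\setminus\{\theta_0\}$. Then
$\hat\theta_{n,\vv}\to\theta_0$ in probability as $\vv\to0$ and $n\to\infty$.
\end{thm}

For the asymptotic distribution we add one condition:
\begin{enumerate}
\item[{\bf(C$'$)}] for each $z\in\ZZ$, the map $\nabla_\theta b(z,\cdot)$ is
continuous at $\theta_0$.
\end{enumerate}
Let $\Upsilon_t:=(\nabla_\theta b)^*(z_t,\theta_0)\hat\si(z_t)\si(z_t)$ and
\[
I(\theta_0):=\int_0^T(\nabla_\theta b)^*(z_t,\theta_0)\hat\si(z_t)
(\nabla_\theta b)(z_t,\theta_0)\,\rd t=\int_0^T\Upsilon_t\Upsilon_t^*\,\rd t .
\]

\begin{thm}\label{th2}
In addition to the hypotheses of Theorem \ref{th1}, assume {\rm(C$'$)} and
that $I(\theta_0)$ is invertible. Then, as $\vv\to0$ and $n\to\infty$,
\[
\vv^{-1}(\hat\theta_{n,\vv}-\theta_0)\to
I^{-1}(\theta_0)\int_0^T\Upsilon_t\,\rd B(t)\qquad\text{in probability.}
\]
\end{thm}

These are \cite[Theorems 1.1 and 1.2]{RW} under weaker regularity assumptions,
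and, as there, no relation between $\vv$ and $n$ is required. Ren and Wu also
assume that $\xi$ is Lipschitz and that $\hat\si$ satisfies an inequality of
type (B1). For the second theorem they further assume such an inequality for
the second derivative of $b$ in $\theta$, and the continuity of two matrix
functions of $\theta$. The existence of that derivative already implies
(C$'$).

The proof differs from theirs in three respects.
\begin{itemize}
\item[(i)] In \cite{RW}, all moments of the scheme are bounded first, and
$\bar Y^\vv$ is then compared with $X^0$ by way of the continuous-time scheme
and of $X^\vv$. We use one mean square estimate on the grid. The reason it
suffices is \eqref{key}: however fast $b$ grows, the fraction of the drift
removed by taming is at most $O(\dd^\alpha)$ plus the distance to the
noise-free solution.
\item[(ii)] One truncation confines the data to a shrinking neighbourhood of
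the compact curve $(z_t)$. Uniform continuity then replaces the term-by-term
moment estimates of \cite{RW}.
\item[(iii)] No limit theorem for the gradient or the Hessian of
$\Phi_{n,\vv}$ is needed. We use only the first derivative of the taming map,
which in fact has no second derivative at the origin. The uniformity in
$\theta$ that both theorems require comes from one maximal inequality; the
limit lemmas of \cite{RW} are proved for fixed $\theta$.
\end{itemize}

Several ingredients are borrowed. Taming is due to Hutzenthaler, Jentzen and
Kloeden \cite{HJK}, and the version with exponent $\alpha$ to Sabanis
\cite{Sa}. Direct comparison with the noise-free path, followed by
localization, is familiar for Lipschitz coefficients; see, e.g., \cite{LSS}.
Lemma \ref{max} is Kolmogorov's chaining argument, and the dyadic
decomposition in Lemma \ref{quad} is also standard
\cite[Sections 2.2 and 3.2]{VW}. Deducing the limit of a minimizer from a
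uniform quadratic approximation is the method of Pollard
\cite[Chapter VII]{Po} and Sherman \cite{Sh}; see \cite{PR} for least squares.
We prove everything that we need from these sources.

Two conditions implicit in \cite{RW} have been written out above. One is the
invertibility of $I(\theta_0)$, without which the limit is undefined. The
other is the range $\bar\Theta$ in the condition on $\Xi$. No range is named
in \cite[Theorem 1.1]{RW}, but $\bar\Theta$ is the range in
\cite[Theorem 3.1]{RW2}, and the proof in \cite{RW} uses the equivalent
property that $\inf_{|\theta-\theta_0|\ge r}\Xi(\theta)>0$ for all $r>0$. The
next example shows that both theorems would be false with $\Theta$ in its
place.

\begin{exa}\label{exa}
Let $d=m=2$, $\Theta=(-\pi,\pi)$, $\theta_0=0$, $\si\equiv\mathrm{Id}$ and
$b(z,\theta)=(\sin\theta,\sin2\theta)^*$. All the regularity conditions
mentioned above hold, $I(\theta_0)>0$, and $\Xi>0$ on
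$\Theta\setminus\{\theta_0\}$. The minimum of $\Phi_{n,\vv}$ is always attained
in $\Theta$. However, every LSE satisfies
$\PP(|\hat\theta_{n,\vv}|\ge\pi/2)\ge1/2$ for all $n$ and $\vv$.
\end{exa}

Sections \ref{sec2}, \ref{sec3} and \ref{sec4} treat Theorem \ref{th1},
Theorem \ref{th2} and Example \ref{exa}, in that order. Unless stated
otherwise, limits are taken as $\vv\to0$ and $n\to\infty$. The letter $c$
denotes deterministic constants independent of $n$, $\vv$, $\theta$ and time.
We use the Burkholder--Davis--Gundy (BDG) inequality in the following form:
for $\nu\ge1$ and progressively measurable $H$ with
$\int_0^T|H_t|^2\rd t<\infty$ a.s.,
\[
\E\sup_{t\le T}\Big|\int_0^t\la H_s,\rd B(s)\ra\Big|^\nu
\le c_\nu\,\E\Big(\int_0^T|H_t|^2\,\rd t\Big)^{\nu/2}.
\]

\section{Proof of Theorem \ref{th1}}\label{sec2}

Conditions (A1), (A2), (B1), (B2) and (B3$'$) are in force from now on. Put
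\[
\kk:=\vv+\dd^\alpha+\sup\big\{|X^0(t)-X^0(s)|:\ s,t\in[-r_0,T],\
|t-s|\le\dd\big\}.
\]
Since $X^0$ is continuous, $\kk\to0$, and we assume $\kk\le1$. For
$s,t\in[0,T]$ with $|t-s|\le\dd$,
\begin{equation}\label{mod}
\rho(z_t,z_s)=2\|X^0_t-X^0_s\|_\infty\le2\kk .
\end{equation}
The curve $\mathcal K:=\{z_t:0\le t\le T\}$ is compact in $\ZZ$. Let
$\mathcal N$ be the bounded set of points within distance $1$ of $\mathcal K$.
By (B1), $b(\cdot,\theta_0)$ is bounded and Lipschitz on $\mathcal N$.

The first lemma is the only estimate on the scheme that we need.

\begin{lem}\label{close}
The distances $D_k:=\rho(Z_k,z_{k\dd})$ satisfy
$\E\max_{0\le k\le n}D_k^2\le c\,\kk^2$.
\end{lem}

\begin{proof}
Let $e_k:=Y^\vv(k\dd)-X^0(k\dd)$, which vanishes for $k\le0$. Put
$\bar e_k:=\max_{j\le k}|e_j|$ and $a_k:=\E\bar e_k^{\,2}<\infty$. Each value
of $\bar Y^\vv_{k\dd}$ is a convex combination of the two adjacent grid
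values, so $\|\bar Y^\vv_{k\dd}-X^0_{k\dd}\|_\infty\le\bar e_k+\kk$. The
Wasserstein part of $D_k$ is the $L^2(\PP)$ norm of the left-hand side. Hence
\begin{equation}\label{D}
|e_k|\le D_k\le\bar e_k+\sqrt{a_k}+2\kk,\qquad
\E\max_{0\le j\le k}D_j^2\le c\,(a_k+\kk^2).
\end{equation}
For $0\le k<n$, write
\[
b_k:=b(Z_k,\theta_0),\qquad
\bar b_k:=\frac1\dd\int_{k\dd}^{(k+1)\dd}b(z_t,\theta_0)\,\rd t,\qquad
\gamma_k:=\frac{\dd^\alpha|b_k|}{1+\dd^\alpha|b_k|}\in[0,1).
\]
The tamed drift is $(1-\gamma_k)b_k$, and its norm is $\dd^{-\alpha}\gamma_k$.
If $D_k\le1$, then $Z_k\in\mathcal N$ and $\gamma_k\le c\dd^\alpha$. If
$D_k>1$, then $\gamma_k<D_k$. In either case,
\begin{equation}\label{key}
\gamma_k\le c\,\dd^\alpha+D_k .
\end{equation}

By \eqref{scheme} and \eqref{ode},
\[
e_{k+1}-e_k=\dd v_k+\vv\si(Z_k)\Delta B_k,\qquad
v_k:=(1-\gamma_k)b_k-\bar b_k=(1-\gamma_k)(b_k-\bar b_k)-\gamma_k\bar b_k .
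\]
We have $|\bar b_k|\le c$ and, by \eqref{mod},
$|\bar b_k-b(z_{k\dd},\theta_0)|\le c\kk$. Using (A1) in the second expression
for $v_k$, and $\alpha\le1/2$ in the first, we get
\[
\la e_k,v_k\ra\le LD_k^2+c\kk D_k+c\gamma_kD_k,\qquad
\dd|v_k|^2\le2\dd^{1-2\alpha}\gamma_k^2+c\dd\le2\gamma_k^2+c\kk^2 .
\]
By \eqref{key}, both bounds are at most $c(D_k^2+\kk^2)$. Therefore
\begin{equation}\label{step}
|e_{k+1}|^2-|e_k|^2\le c\dd(D_k^2+\kk^2)+2\vv^2|\si(Z_k)\Delta B_k|^2
+2\vv\la e_k,\si(Z_k)\Delta B_k\ra .
\end{equation}
Also, $\vv^2\|\si(Z_k)\|^2\le c\vv^2(1+D_k^2)\le c(D_k^2+\kk^2)$ by (A2).

Let $Q_k:=\dd\sum_{0\le j<k}(D_j^2+\kk^2)$. The last terms in \eqref{step} add
up to an It\^o integral whose quadratic variation at time $k\dd$ is at most
$c\,\bar e_k^{\,2}Q_k$. Sum \eqref{step}, take the maximum over the first $k$
partial sums, and apply the BDG inequality with $\nu=1$. This gives
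\[
a_k\le c\,\E Q_k+c\,\E\big(\bar e_kQ_k^{1/2}\big)\le\tfrac12a_k+c\,\E Q_k .
\]
By \eqref{D}, it follows that $a_k\le c\kk^2+c\dd\sum_{0\le j<k}a_j$ for
$k\le n$. The discrete Gronwall inequality yields $a_n\le c\kk^2$, and
\eqref{D} finishes the proof.
\end{proof}

Next we rewrite the contrast function. For $s\ge0$ let
$\tau_s(x):=x/(1+s|x|)$, so that $b^{(\dd)}=\tau_{\dd^\alpha}\circ b$. The
derivative
\begin{equation}\label{tau}
\nabla\tau_s(x)=\frac{\mathrm{Id}}{1+s|x|}-\frac{s\,xx^*}{|x|(1+s|x|)^2},
\qquad\nabla\tau_s(0)=\mathrm{Id},
\end{equation}
is continuous in $(s,x)$. It is symmetric, and each of its eigenvalues is
$(1+s|x|)^{-1}$ or $(1+s|x|)^{-2}$, so $\tau_s$ is $1$-Lipschitz. Define
\[
F(s,z,\theta):=\si^*(z)\hat\si(z)
\big\{\tau_s(b(z,\theta))-\tau_s(b(z,\theta_0))\big\}\in\R^m .
\]
The map $\si^*\hat\si$ is continuous by (A2) and (B3$'$). The drift is jointly
continuous, by (B1) and its continuity in $\theta$. Hence $F$ is continuous.
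Since $|\si^*\hat\si x|^2=x^*\hat\si x$, we have
$\Xi(\theta)=\int_0^T|F(0,z_t,\theta)|^2\rd t$, so $\Xi$ is continuous on
$\bar\Theta$. By \eqref{scheme},
$P_k(\theta)=\vv\si(Z_k)\Delta B_k
-\dd\{b^{(\dd)}(Z_k,\theta)-b^{(\dd)}(Z_k,\theta_0)\}$, and expanding the
quadratic form gives
\begin{equation}\label{Phi}
\Phi_{n,\vv}(\theta)=\sum_{k=0}^{n-1}\Big\{\dd\,|F(\dd^\alpha,Z_k,\theta)|^2
-2\vv\la F(\dd^\alpha,Z_k,\theta),\Delta B_k\ra\Big\}.
\end{equation}

Now truncate. Let $\tilde Z_k:=Z_k$ if $D_k\le\sqrt\kk$, and
$\tilde Z_k:=z_{k\dd}$ otherwise. For $t\in[k\dd,(k+1)\dd)$, put
$f_t(\theta):=F(\dd^\alpha,\tilde Z_k,\theta)$. This is an adapted step
process, so its It\^o integral is a finite sum, defined for all $\theta$ at
once. By \eqref{mod}, at every sample point $\omega$,
\begin{equation}\label{near}
\rho(\tilde Z_k,z_t)\le3\sqrt\kk,\qquad t\in[k\dd,(k+1)\dd).
\end{equation}
We shall combine this with the following form of uniform continuity. If a map
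$\varphi$ from a metric space to a Euclidean space is continuous at every
point of a compact set $K$, then
\begin{equation}\label{uc}
\lim_{r\downarrow0}\ \sup\big\{|\varphi(x)-\varphi(y)|:\ y\in K,\
\mathrm{dist}(x,y)\le r\big\}=0 .
\end{equation}
Indeed, if this failed, a subsequence of the offending points $y$ would
converge to a point of $K$ at which $\varphi$ is discontinuous.

\begin{lem}\label{reg}
\begin{itemize}
\item[\rm(a)] With probability at least $1-c\kk$,
\begin{equation}\label{form}
\Phi_{n,\vv}(\theta)=\int_0^T|f_t(\theta)|^2\,\rd t
-2\vv\int_0^T\la f_t(\theta),\rd B(t)\ra\qquad\text{for all }\theta\in\bar\Theta .
\end{equation}
\item[\rm(b)] $f_t(\theta)\to F(0,z_t,\theta)$ uniformly in
$(\omega,t,\theta)$.
\item[\rm(c)] Let $\iota(\theta):=(\theta,b(z_0,\theta))\in\R^{p+d}$. For small
$\kk$, we have
$|f_t(\theta)-f_t(\theta')|\le c\,|\iota(\theta)-\iota(\theta')|$ for all
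$\theta,\theta'\in\bar\Theta$.
\end{itemize}
\end{lem}

\begin{proof}
Lemma \ref{close} and Markov's inequality give
$\PP(\max_kD_k>\sqrt\kk)\le c\kk$, so (a) follows from \eqref{Phi}. Part (b)
follows from \eqref{near} and \eqref{uc}, with $\varphi=F$ and
$K=\{0\}\times\mathcal K\times\bar\Theta$. In the same way,
$\|(\si^*\hat\si)(\tilde Z_k)\|\le c$ for small $\kk$. Since
$\tilde Z_k\in\mathcal N$, (B2) shows that the derivative of
$b(\tilde Z_k,\cdot)-b(z_0,\cdot)$ is bounded by $c$ on the convex set
$\bar\Theta$. Thus
\[
|b(\tilde Z_k,\theta)-b(\tilde Z_k,\theta')|
\le c\,|\theta-\theta'|+|b(z_0,\theta)-b(z_0,\theta')| ,
\]
and (c) follows because $\tau_s$ is $1$-Lipschitz.
\end{proof}

The last lemma of this section controls the noise in both theorems.

\begin{lem}\label{max}
Let $U\subset\R^N$ lie in the closed ball of radius $R$ about a point
$u_0\in U$. For $u\in U$, let $H(u)$ be a progressively measurable
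$\R^m$-valued process, with $H_t(u_0)=0$ and
$|H_t(u)-H_t(u')|\le\ell|u-u'|$ for a deterministic $\ell$. If $M(u)$ is a
version of $\int_0^T\la H_t(u),\rd B(t)\ra$ that is continuous in $u$, then
\[
\E\sup_{u\in U}|M(u)|\le c\,\ell R,
\]
where $c$ depends only on $N$ and $T$.
\end{lem}

\begin{proof}
The BDG inequality gives $\|M(u)-M(u')\|_{L^{4N}}\le c\ell|u-u'|$. Put
$U_0:=\{u_0\}$. For $j\ge1$, let $U_j$ be a maximal subset of $U$ whose points
are more than $2^{-j}R$ apart. Comparing volumes, we see that $U_j$ has at
most $(2^{j+1}+1)^N$ points. For $u\in U$ choose $\pi_ju\in U_j$ within
$2^{-j}R$ of $u$. By continuity,
\[
M(u)=\sum_{j\ge1}\big(M(\pi_ju)-M(\pi_{j-1}u)\big).
\]
As $u$ varies, the $j$th term ranges over at most $c\,4^{jN}$ random
variables, each of $L^{4N}$ norm at most $c\ell R2^{-j}$. The maximum of their
absolute values therefore has $L^{4N}$ norm at most
$c\,(4^{jN})^{1/(4N)}\ell R2^{-j}=c\ell R2^{-j/2}$. Now sum over $j$.
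\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
By Lemma \ref{reg}(b), the first integral in \eqref{form} tends to
$\Xi(\theta)$ uniformly in $(\omega,\theta)$. By Lemma \ref{reg}(c), we may
apply Lemma \ref{max} to $H(\iota(\theta)):=f(\theta)$ on the compact set
$U=\iota(\bar\Theta)$, with $u_0=\iota(\theta_0)$. This gives
$\E\sup_{\theta}|\int_0^T\la f_t(\theta),\rd B(t)\ra|\le c$. Hence, by Lemma
\ref{reg}(a), $\sup_{\bar\Theta}|\Phi_{n,\vv}-\Xi|\to0$ in probability. Since
$\Phi_{n,\vv}(\hat\theta_{n,\vv})\le\Phi_{n,\vv}(\theta_0)=0$, it follows that
$\Xi(\hat\theta_{n,\vv})\to0$ in probability. For each $r>0$, the continuous
function $\Xi$ is bounded away from zero on the compact set
$\{\theta\in\bar\Theta:|\theta-\theta_0|\ge r\}$. Therefore
$\PP(|\hat\theta_{n,\vv}-\theta_0|\ge r)\to0$.
\end{proof}

\section{Proof of Theorem \ref{th2}}\label{sec3}

We first show that the rescaled contrast function is close to a quadratic
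polynomial. Put
\[
S:=\int_0^T\Upsilon_t\,\rd B(t),\qquad
\Lambda(h):=h^*I(\theta_0)h-2\la h,S\ra,\quad h\in\R^p .
\]

\begin{lem}\label{quad}
Assume {\rm(C$'$)}, and let $r=r_{n,\vv}>0$ be deterministic with $r\to0$.
Then
\[
\eta_{n,\vv}:=\sup_{|h|\le r/\vv}
\frac{|\vv^{-2}\Phi_{n,\vv}(\theta_0+\vv h)-\Lambda(h)|}{1+|h|^2}\to0
\qquad\text{in probability.}
\]
\end{lem}

\begin{proof}
We may assume that the closed ball of radius $r$ about $\theta_0$ lies in
$\Theta$. By \eqref{tau}, (B2) and (C$'$), the derivative
\[
\nabla_\theta F(s,z,\theta)=\si^*(z)\hat\si(z)\,
\nabla\tau_s(b(z,\theta))\,\nabla_\theta b(z,\theta)
\]
is continuous at every point $(0,z_t,\theta_0)$, where it equals
$\Upsilon_t^*$. Define
\[
H_t(h):=\vv^{-1}f_t(\theta_0+\vv h)-\Upsilon_t^*h,\qquad|h|\le r/\vv .
\]
Then $H_t(0)=0$ and
$\nabla_hH_t(h)=\nabla_\theta f_t(\theta_0+\vv h)-\Upsilon_t^*$. Apply
\eqref{near} and \eqref{uc} with $\varphi=\nabla_\theta F$ and
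$K=\{0\}\times\mathcal K\times\{\theta_0\}$. They show that every $H_t$ is
$\ell$-Lipschitz, for some deterministic $\ell=\ell_{n,\vv}\to0$.

On the event where \eqref{form} holds, whose probability tends to one,
\[
\vv^{-2}\Phi_{n,\vv}(\theta_0+\vv h)-\Lambda(h)
=\int_0^T\la H_t(h),H_t(h)+2\Upsilon_t^*h\ra\,\rd t-2M(h).
\]
Here $M(h):=\vv^{-1}\int_0^T\la f_t(\theta_0+\vv h),\rd B(t)\ra-\la h,S\ra$ is
a continuous version of $\int_0^T\la H_t(h),\rd B(t)\ra$. The time integral is
at most $c(\ell+\ell^2)|h|^2$ in absolute value. If $j\ge0$ is the least
integer with $|h|\le2^j$, then $1+|h|^2\ge4^{j-1}$. So Lemma \ref{max} gives
\[
\E\sup_{|h|\le r/\vv}\frac{|M(h)|}{1+|h|^2}
\le\sum_{j\ge0}4^{1-j}\,\E\sup_{|h|\le2^j\wedge(r/\vv)}|M(h)|
\le c\,\ell\sum_{j\ge0}2^{-j}\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Write $\hat h:=\vv^{-1}(\hat\theta_{n,\vv}-\theta_0)$ and
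$h_0:=I^{-1}(\theta_0)S$, and take
\[
r:=\big(\vv+\E|\hat\theta_{n,\vv}-\theta_0|\big)^{1/2}.
\]
Since $\Theta$ is bounded, Theorem \ref{th1} gives $r\to0$. Moreover
$r/\vv\to\infty$, and $\PP(|\hat h|>r/\vv)\le r$ by Markov's inequality. Let
$\lambda>0$ be the smallest eigenvalue of $I(\theta_0)$. In view of Lemma
\ref{quad}, the event
\[
\{|\hat h|\le r/\vv,\quad|h_0|\le r/\vv,\quad\eta_{n,\vv}\le\lambda/4\}
\]
has probability tending to one. Completing the square, we have
$\Lambda(h)-\Lambda(h_0)=(h-h_0)^*I(\theta_0)(h-h_0)$. On the above event,
$\Phi_{n,\vv}(\theta_0+\vv\hat h)\le\Phi_{n,\vv}(\theta_0+\vv h_0)$, and so
\[
\lambda|\hat h-h_0|^2\le\Lambda(\hat h)-\Lambda(h_0)
\le\eta_{n,\vv}\big(2+|\hat h|^2+|h_0|^2\big)
\le\eta_{n,\vv}\big(2+3|h_0|^2\big)+\frac\lambda2|\hat h-h_0|^2 .
\]
Thus $|\hat h-h_0|^2\le2\lambda^{-1}\eta_{n,\vv}(2+3|h_0|^2)$ on that event.
Since $h_0$ does not depend on $(n,\vv)$, the right-hand side tends to zero in
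probability.
\end{proof}

\section{Proof of Example \ref{exa}}\label{sec4}

\begin{proof}[Proof of Example \ref{exa}]
The coefficients are smooth in $\theta$ and independent of $z$, and we may
take $\xi=0$, so the regularity conditions hold. We have $I(\theta_0)=5T$, and
$\Xi(\theta)=T(\sin^2\theta+\sin^22\theta)$ is positive for $0<|\theta|<\pi$.
With $g(\theta):=\tau_{\dd^\alpha}((\sin\theta,\sin2\theta)^*)$, formula
\eqref{Phi} reads
\[
\Phi_{n,\vv}(\theta)=T|g(\theta)|^2-2\vv\la g(\theta),B(T)\ra .
\]
Since $g(\pm\pi)=g(0)$, the minimum over $\bar\Theta$ is attained in $\Theta$.
Almost surely it is not attained at $0$, because
$\Phi_{n,\vv}'(0)=-2\vv(B_1(T)+2B_2(T))\ne0$.

Suppose that $B_1(T)B_2(T)<0$, which has probability $1/2$. If
$0<|\theta|<\pi/2$, the two coordinates of $g(\theta)$ are nonzero and of the
same sign, so $g_i(\theta)B_i(T)<0$ for one index $i$. The figure-eight curve
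$g(\Theta)$ is symmetric about both axes. Changing the sign of $g_i(\theta)$
therefore gives another point of the curve, at which the contrast is strictly
smaller. Hence $|\hat\theta_{n,\vv}|\ge\pi/2$ almost surely on this event.
\end{proof}

\end{document}
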